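\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\pen}{\mathrm{pen}}
\newcommand{\dm}{\,\mathrm{d}\mathfrak{m}}

\begin{document}
\title{An elementary proof of consistency for modified BIC\\ order selection in finite mixture models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The order of a finite mixture is commonly chosen by penalised maximum
likelihood. \citet{NN} proved that, for Lipschitz component densities with a
compact parameter set, this choice is consistent whenever the penalties vanish
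and their increments dominate $n^{-1}\log n$. Their argument rests on empirical
process theory. We give a self-contained proof, about a page long, in which one
finite net and one application of Markov's inequality exclude both
underestimation and overestimation. It uses no law of large numbers, chaining or
entropy integral. The same proof yields almost sure consistency and makes the
moment and positivity assumptions unnecessary. For penalties that grow at least
linearly with the order, it also removes the need for a known upper bound on the
order, which answers a question of those authors.
\end{abstract}

\section{Introduction}\label{sec:intro}

To fit a finite mixture model, one must decide how many components it has; see
\citet{MP} and \citet{Chen} for general accounts. Information criteria (IC), which
go back to \citet{Akaike} and \citet{Schwarz}, make this decision by penalising
the maximised likelihood. We study them in the following setting, with the
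notation of \citet{NN}.

On a probability space $(\Omega,\mathcal{A},\mathrm{P})$ with expectation
$\mathrm{E}$, let $X,X_1,X_2,\dots$ be independent and identically distributed
(IID) elements of $\mathbb{X}$, with density $f_0$ relative to a measure
$\mathfrak{m}$. Let $\phi(\cdot;\theta)$, for
$\theta\in\mathbb{T}\subset\mathbb{R}^m$, be probability densities relative to
$\mathfrak{m}$, and put $[k]=\{1,\dots,k\}$. The class $\mathcal{M}_k^\phi$ of
$k$-component mixtures consists of the densities
\[
f_k(x;\psi)=\sum_{z=1}^k\pi_z\phi(x;\theta_z),\qquad
\psi=(\pi_1,\dots,\pi_k,\theta_1,\dots,\theta_k)\in\mathbb{S}_k,
\]
where $\mathbb{S}_k\subset\mathbb{R}^{(m+1)k}$ is the product of the closed
probability simplex and $\mathbb{T}^k$. As usual, densities that agree
$\mathfrak{m}$-almost everywhere are identified. The classes increase with $k$,
and the true order $k_0$ is the least $k$ for which $f_0\in\mathcal{M}_k^\phi$.

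Write $\ell_{k,n}(\psi)=-n^{-1}\sum_{i=1}^n\log f_k(X_i;\psi)$. Given a bound
$\bar k\ge k_0$ and real numbers $\pen_{k,n}$, the IC estimator of $k_0$ is
\begin{equation}\label{eq:khat}
\hat k_n=\min\underset{k\in[\bar k]}{\arg\min}
\Bigl\{\min_{\psi\in\mathbb{S}_k}\ell_{k,n}(\psi)+\pen_{k,n}\Bigr\},
\end{equation}
and it is called consistent if $\mathrm{P}(\hat k_n=k_0)\to1$. The penalties of
most interest have the form
\begin{equation}\label{eq:pen}
\pen_{k,n}=\alpha(k)\,w_n\,\frac{\log n}{n},
\end{equation}
with $\alpha:\mathbb{N}\to\mathbb{R}_{>0}$ strictly increasing. The Bayesian
information criterion (BIC) has $\alpha(k)=(m+1)k/2$ and $w_n=1$. The
$\epsilon$-BIC of \citet{NN} has $w_n=(\log n)^\epsilon$, for $\epsilon>0$. Their
$\nu$-BIC has $w_n=\mathrm{Ln}^{\circ\nu}(n)$, the $\nu$th iterate of
$\mathrm{Ln}(t)=\log\max\{e,t\}$, for $\nu\in\mathbb{N}$.

\citet{Leroux} gave conditions under which penalised likelihood eventually does
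not underestimate the order. Overestimation is harder to exclude, since an
overfitted mixture is not identifiable. \citet{Keribin} proved consistency of the
BIC for components with five derivatives. \citet{Gassiat02} found a shorter route
through likelihood ratio inequalities, which requires control of a class of
normalised scores. \citet{GvH} obtained almost sure consistency for smooth
location mixtures, with no bound $\bar k$ and with penalties of order
$n^{-1}\log\log n$. Inequalities from universal coding give consistency for
particular families, such as hidden Markov models with finite, Poisson or
Gaussian emissions \citep{GB,CGG}. Recent work treats penalised least squares
under dependence \citep{Mendes} and spectral estimators for Gaussian location
mixtures \citep{GN}.

The main theorem of \citet[Thm.~8]{NN} asks much less of $\phi$ than the BIC
results do. It gives consistency of a class of IC, including the $\nu$-BIC and
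$\epsilon$-BIC, from a Lipschitz condition and two integrable envelopes. Its
proof, the only one that we know of in this generality, treats $k<k_0$ with a
uniform law of large numbers and $k>k_0$ with a maximal inequality of
\citet{vdG}.

In this work, we prove that theorem by estimating a single expectation, that of
the square root of the maximised likelihood ratio. Every density in
$\mathcal{M}_k^\phi$ lies below one of polynomially many functions, each of which
is almost a member of $\mathcal{M}_k^\phi$. For each such function, the
expectation factorises over the observations. Markov's inequality then gives
\[
\mathrm{P}(\hat k_n=k)\le(Cn^2)^{(m+1)k}\,(\rho_k+1/n)^n\,
e^{-n(\pen_{k,n}-\pen_{k_0,n})/2},
\]
where $\rho_k\le1$ is the largest Hellinger affinity between $f_0$ and a member
of $\mathcal{M}_k^\phi$. The second factor overwhelms the polynomial when
$k<k_0$, and the third does so when $k>k_0$.

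The tools are classical. Markov's inequality for a fractional power of a
likelihood ratio goes back at least to \citet{Chernoff}. It is combined with a
union bound by \citet{BC}, and with dominating functions (upper brackets) by
\citet{WS} and \citet{BSW}. The closest antecedent that we know of is
\citet[Sec.~3.2]{Zhang}, who bounds the risk of density estimators using upper
brackets at a single scale. Our contribution is to observe that this device
proves the entire order selection theorem, with constants uniform enough to allow
$\bar k=\infty$.

Section~\ref{sec:main} gives the preliminaries, the assumptions and the
consistency results. Section~\ref{sec:examples} contains examples,
Section~\ref{sec:limits} describes what the argument does not give, and
Section~\ref{sec:discussion} concludes. Deferred proofs are in Appendix~A. The
complete proof of the main theorem consists of
Lemmas~\ref{lem:net}--\ref{lem:moment} and the argument printed under
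Theorem~\ref{thm:main}.

\section{Main results}\label{sec:main}

\subsection{Technical preliminaries}

For a measurable function $g\ge0$, not necessarily a density, define its
Hellinger affinity with $f_0$ by
\begin{equation}\label{eq:affinity}
\rho(g)=\mathrm{E}\sqrt{\frac{g(X)}{f_0(X)}}=\int_{\mathbb{X}}\sqrt{gf_0}\dm.
\end{equation}
The largest affinity and the largest likelihood ratio at order $k$ are
\[
\rho_k=\sup_{\psi\in\mathbb{S}_k}\rho\bigl(f_k(\cdot;\psi)\bigr),\qquad
\Lambda_{k,n}=\sup_{\psi\in\mathbb{S}_k}\prod_{i=1}^n\frac{f_k(X_i;\psi)}{f_0(X_i)}.
\]

A $\delta$-net of a set $\mathbb{S}$ is a subset of $\mathbb{S}$ that has a point
within distance $\delta$ of each point of $\mathbb{S}$. We recall the standard
volume bound (cf.\ \citealp[Sec.~4.2]{Vershynin}), with its proof.

\begin{lem}\label{lem:net}
For any norm on $\mathbb{R}^d$ and any $\delta>0$, every subset $\mathbb{S}$ of a
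ball of radius $R$ has a $\delta$-net with at most $(1+2R/\delta)^d$ points.
\end{lem}

\begin{proof}
Points of $\mathbb{S}$ at mutual distances greater than $\delta$ are the centres
of disjoint balls of radius $\delta/2$, inside a ball of radius $R+\delta/2$. By
comparing volumes, there are at most $(1+2R/\delta)^d$ of them. A largest such
collection is a $\delta$-net.
\end{proof}

\subsection{Assumptions}

These are the hypotheses of \citet{NN}, under their original labels.
\begin{description}
\item[A1] The observations are IID with density
$f_0\in\mathcal{M}_{k_0}^\phi\setminus\mathcal{M}_{k_0-1}^\phi$, where
$k_0\in[\bar k]$ and $\mathcal{M}_0^\phi=\varnothing$.
\item[A2] The set $\mathbb{T}$ is compact, and $\phi>0$ on
$\mathbb{X}\times\mathbb{T}$.
\item[A3] The function $\phi(x;\theta)$ is measurable in $x$ and continuous in
$\theta$.
\item[A4] Some $G_1$ with $\mathrm{E}\,G_1(X)<\infty$ satisfies
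$\max_{\theta\in\mathbb{T}}|\log\phi(x;\theta)|<G_1(x)$ for all $x$.
\item[A5] For some $L_\phi\ge0$ and $G_2\in\mathcal{L}_1(\mathfrak{m})$, and for
all $x\in\mathbb{X}$ and $\theta,\theta'\in\mathbb{T}$,
\[
|\phi(x;\theta)-\phi(x;\theta')|\le L_\phi(x)\|\theta-\theta'\|_1,\qquad
\phi(x;\theta)+L_\phi(x)\le G_2(x).
\]
\item[B1] As $n\to\infty$, $\pen_{k,n}\to0$ for every $k\in[\bar k]$.
\item[B2] As $n\to\infty$, $(n/\log n)(\pen_{l,n}-\pen_{k,n})\to\infty$ whenever
$1\le k<l\le\bar k$.
\end{description}

We list A4 only for comparison and never use it. By A2 and A3, the supremum
$\Lambda_{k,n}$ is attained. It is measurable, because it can be taken over a
countable dense subset of $\mathbb{S}_k$. By A5, every mixture density, including
$f_0$, is bounded by $G_2$.

\subsection{Consistency results}

We need two lemmas, whose proofs are in Appendix~A. The first separates the
underfitted models from $f_0$. The second is the moment bound described in the
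introduction.

\begin{lem}\label{lem:gap}
Under A1--A3 and A5, $\rho_k\le1$ for every $k$, and $\rho_k<1$ for $k<k_0$.
\end{lem}

\begin{lem}\label{lem:moment}
Under A1--A3 and A5, there is a constant $C$, depending only on $\mathbb{T}$ and
$\int G_2\dm$, such that for all $k,n\in\mathbb{N}$,
\[
\mathrm{E}\,\Lambda_{k,n}^{1/2}\le(Cn^2)^{(m+1)k}\,(\rho_k+1/n)^n.
\]
\end{lem}

The next result contains \citet[Thm.~8]{NN}, which asserts that
$\mathrm{P}(\hat k_n=k_0)\to1$ under A1--A5, B1 and B2.

\begin{thm}\label{thm:main}
Under A1--A3, A5, B1 and B2, $\sum_n\mathrm{P}(\hat k_n\ne k_0)<\infty$. In
particular, $\mathrm{P}(\hat k_n=k_0)\to1$, and almost surely $\hat k_n=k_0$ for
all sufficiently large $n$.
\end{thm}

\begin{proof}
Fix $k\ne k_0$ and put $\Delta_{k,n}=\pen_{k,n}-\pen_{k_0,n}$. If $\hat k_n=k$,
then $\Lambda_{k,n}\ge e^{n\Delta_{k,n}}\Lambda_{k_0,n}$ by \eqref{eq:khat}. Also,
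$\Lambda_{k_0,n}\ge1$ almost surely, since $f_0\in\mathcal{M}_{k_0}^\phi$.
Markov's inequality and Lemma~\ref{lem:moment} therefore give
\begin{equation}\label{eq:key}
\mathrm{P}(\hat k_n=k)
\le\mathrm{P}\bigl(\Lambda_{k,n}^{1/2}\ge e^{n\Delta_{k,n}/2}\bigr)
\le(Cn^2)^{(m+1)k}\bigl\{(\rho_k+1/n)\,e^{-\Delta_{k,n}/2}\bigr\}^n.
\end{equation}

If $k<k_0$, the expression in braces tends to $\rho_k<1$, by B1 and
Lemma~\ref{lem:gap}. The bound then decays exponentially in $n$.

If $k>k_0$, then $(\rho_k+1/n)^n\le e$, and B2 says that $e^{-n\Delta_{k,n}/2}$
decays faster than every power of $n$. Hence so does the bound.

In both cases \eqref{eq:key} is summable in $n$. Add over the finitely many
$k\ne k_0$, and use the Borel--Cantelli lemma for the almost sure statement.
\end{proof}

\begin{cor}\label{cor:bic}
Under A1--A3 and A5, the conclusions of Theorem~\ref{thm:main} hold for the
$\nu$-BIC and the $\epsilon$-BIC, for every $\nu\in\mathbb{N}$, $\epsilon>0$ and
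strictly increasing $\alpha$.
\end{cor}

\begin{proof}
For both criteria, $w_nn^{-1}\log n\to0$ and $w_n\to\infty$ in \eqref{eq:pen}.
These limits give B1 and B2, respectively.
\end{proof}

Let us compare this with the proof of \citet{NN}. For $k<k_0$, they construct an
envelope for the log-mixtures from A4, apply a bracketing Glivenko--Cantelli
theorem, and compare Kullback--Leibler risks. For $k>k_0$, they bound bracketing
numbers at all scales, convert $\mathcal{L}_1$ brackets into Hellinger brackets,
estimate an entropy integral, and solve for the resulting rate. They then invoke
\citet[Cor.~7.5]{vdG}, which itself rests on Bernstein's inequality, chaining and
peeling. The two cases are combined by an argument from \citet{PanIC}. Of these
steps, we keep only the passage from A5 to a finite set of brackets. We prove it
in Appendix~A, and need it only for upper brackets at one scale.

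\begin{rem}\label{rem:zero}
The positivity in A2 can be replaced by $\phi\ge0$, with the convention
$\log0=-\infty$. Indeed, $f_0(X_i)>0$ almost surely, so the likelihood ratios
remain well defined. The identity \eqref{eq:affinity} also remains true, since
$\sqrt{gf_0}$ vanishes wherever $f_0$ does. All proofs then apply as written.
\end{rem}

\subsection{Unbounded order}

\citet[Sec.~5]{NN} ask whether the bound $\bar k$ can be removed under weaker
assumptions than the local entropy conditions of \citet{GvH}, even with penalties
of order $n^{-1/2}$ up to logarithms. Since the constant in \eqref{eq:key} does
not depend on $k$, nothing more need be assumed about $\phi$. Take
$\bar k=\infty$, so that $[\bar k]=\mathbb{N}$, and replace B2 by a version that
is uniform in $k$.
\begin{description}
\item[B2*] As $n\to\infty$,
$\displaystyle b_n=\inf_{k>k_0}\frac{n(\pen_{k,n}-\pen_{k_0,n})}{k\log n}\to\infty$.
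\end{description}

\begin{prop}\label{prop:unbounded}
Let $\bar k=\infty$. Under A1--A3, A5, B1 and B2*, the estimator $\hat k_n$ is
almost surely well defined for all $n$ beyond some fixed $n_0$, and
$\sum_{n>n_0}\mathrm{P}(\hat k_n\ne k_0)<\infty$.
\end{prop}

For the penalties \eqref{eq:pen}, we have
$b_n=w_n\inf_{k>k_0}\{\alpha(k)-\alpha(k_0)\}/k$. The infimum is positive, whatever
the value of $k_0$, if $\alpha$ is strictly increasing and
$\liminf_k\alpha(k)/k>0$. In particular, with the usual choice
$\alpha(k)=(m+1)k/2$, the $\nu$-BIC and $\epsilon$-BIC are almost surely
consistent when minimised over all of $\mathbb{N}$.

\section{Example applications}\label{sec:examples}

\subsection{Gaussian, Laplace and Student $t$ mixture models}

\citet[Secs.~3.1--3.3]{NN} verify A2, A3 and A5 for these three families, on
compact parameter sets. Theorem~\ref{thm:main} and
Proposition~\ref{prop:unbounded} thus apply to each of them. In the Student $t$
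case, they also take the true degrees of freedom to exceed $2$. That condition
serves only to verify A4, and is not needed here.

\subsection{Triangular mixture models}

Let $\mathfrak{m}$ be Lebesgue measure on $\mathbb{R}$, and let
$\phi(x;\theta)=\max\{1-|x-\theta|,0\}$ for $\theta\in[-b,b]$, where $b>0$. These
densities vanish on sets that depend on $\theta$, so both A4 and the positivity
in A2 fail. However, A3 is clear, and A5 holds with $L_\phi$ the indicator of
$[-b-1,b+1]$ and $G_2=2L_\phi$. By Remark~\ref{rem:zero}, the $\nu$-BIC and
$\epsilon$-BIC are almost surely consistent whenever A1 holds.

\section{Limitations}\label{sec:limits}

For a fixed $k>k_0$, the bound \eqref{eq:key} tends to zero as soon as
\[
\liminf_{n\to\infty}\frac{n}{\log n}(\pen_{k,n}-\pen_{k_0,n})>4(m+1)k.
\]
For finite $\bar k$, this covers any sufficiently large constant multiple of the
BIC penalty. It does not cover the BIC itself, for which the left-hand side is
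$(m+1)(k-k_0)/2$. The argument therefore does not replace the finer analyses of
smooth families by \citet{Keribin} and \citet{GvH}.

The proof also depends on correct specification, through the inequality
$\Lambda_{k_0,n}\ge1$. We do not address the separate results of \citet{NN} on
misspecification and minimax risk.

\section{Discussion}\label{sec:discussion}

Two features of the problem make the short proof possible. First, B2 absorbs any
power of $n$. One can therefore afford a net so fine that the approximation error
remains harmless in a product of $n$ terms, and chaining has nothing left to
save. Second, the square root of a likelihood ratio is always integrable, and its
mean is less than one unless the two densities agree. It thus detects an
underfitted model with no moment condition on the log-densities.

The mixture structure enters the estimates only through the envelope $G_2$ and
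the Lipschitz bound \eqref{eq:lip} below. The proof of Theorem~\ref{thm:main}
therefore applies to any finite nested sequence of density models with compact
Euclidean parameter sets and these two properties. It would be interesting to
determine the smallest multiple of $n^{-1}\log n$ that guarantees consistency
under A1--A3 and A5 alone.

\section*{Appendix A}

\subsection*{Proof of Lemma \ref{lem:gap}}

The map $\psi\mapsto\rho(f_k(\cdot;\psi))$ is continuous, by A3 and dominated
convergence, since $\sqrt{f_k(\cdot;\psi)f_0}\le G_2$. As $\mathbb{S}_k$ is
compact, some $f\in\mathcal{M}_k^\phi$ satisfies
\[
\rho_k=\rho(f)=1-\frac12\int_{\mathbb{X}}\bigl(\sqrt f-\sqrt{f_0}\bigr)^2\dm\le1.
\]
Equality forces $f=f_0$ almost everywhere, and hence $k\ge k_0$. \qed

\subsection*{Proof of Lemma \ref{lem:moment}}

Give $\mathbb{R}^{(m+1)k}$ the norm
$\|\psi\|_*=\sum_z|\pi_z|+\max_z\|\theta_z\|_1$. Then $\mathbb{S}_k$ lies in a
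ball of radius $R=1+\max_{\theta\in\mathbb{T}}\|\theta\|_1$. For
$\psi,\psi'\in\mathbb{S}_k$, A5 gives
\begin{align}
f_k(x;\psi)-f_k(x;\psi')
&=\sum_{z=1}^k(\pi_z-\pi_z')\phi(x;\theta_z)
 +\sum_{z=1}^k\pi_z'\{\phi(x;\theta_z)-\phi(x;\theta_z')\}\notag\\
&\le G_2(x)\,\|\psi-\psi'\|_*.\label{eq:lip}
\end{align}

Put $\gamma=\int G_2\dm$, $\delta=(\gamma n)^{-2}$ and $C=1+2R\gamma^2$. By
Lemma~\ref{lem:net}, $\mathbb{S}_k$ has a $\delta$-net
$\psi^{(1)},\dots,\psi^{(N)}$ with $N\le(Cn^2)^{(m+1)k}$. By \eqref{eq:lip}, each
$f_k(\cdot;\psi)$ lies everywhere below one of the functions
$g_j=f_k(\cdot;\psi^{(j)})+\delta G_2$. Bounding a maximum by a sum and using
independence, we obtain
\[
\mathrm{E}\,\Lambda_{k,n}^{1/2}
\le\sum_{j=1}^N\mathrm{E}\prod_{i=1}^n\sqrt{\frac{g_j(X_i)}{f_0(X_i)}}
=\sum_{j=1}^N\rho(g_j)^n.
\]
Finally, $\sqrt{a+b}\le\sqrt a+\sqrt b$ and $f_0\le G_2$ yield
\[
\rho(g_j)\le\rho_k+\sqrt\delta\int_{\mathbb{X}}\sqrt{G_2f_0}\dm
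\le\rho_k+\gamma\sqrt\delta=\rho_k+\frac1n,
\]
which proves the lemma. \qed

\subsection*{Proof of Proposition \ref{prop:unbounded}}

Put $q_n=(Cn^2)^{m+1}n^{-b_n/2}$. By B2*, there is an $n_0\ge1$ such that $b_n>0$
and $q_n\le n^{-2}$ for all $n>n_0$. Fix such an $n$. Then $\pen_{k,n}\to\infty$
as $k\to\infty$, while
$\ell_{k,n}(\psi)\ge-n^{-1}\sum_{i=1}^n\log G_2(X_i)>-\infty$ almost surely,
uniformly in $k$ and $\psi$. The minimum over $k$ in \eqref{eq:khat} is therefore
attained, and \eqref{eq:key} holds for every $k\ne k_0$ by the same argument as
before.

The finitely many orders $k<k_0$ again contribute probabilities that decay
exponentially in $n$. For $k>k_0$, we have $n\Delta_{k,n}\ge kb_n\log n$, so the
bound in \eqref{eq:key} is at most $e\,q_n^k$. Consequently,
\[
\mathrm{P}(\hat k_n>k_0)\le e\sum_{k\ge1}q_n^k\le\frac{2e}{n^2},
\]
which is summable in $n$. \qed

\end{document}
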